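# The Optimal Trade-off Between Stationarity and Constraint Violation in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regularizing the dual variables frees a distributed primal-dual method from Slater's condition, but creates a tension between optimality and constraint violation. We determine when such a tension is unavoidable. We consider a smooth objective with curvature at least $-\mu$, smooth convex constraints held by individual nodes, a compact domain, and a network of diameter $D$. Nodes query gradients of their Lagrangians, and complexity is measured uniformly over the dimension and the number of constraints. For small $\delta\le\max\{\mu,\varepsilon\}$, reaching stationarity $\varepsilon$ and violation $\delta$ takes $\Theta(D(1+\mu^2/\varepsilon^2)/\delta)$ rounds, up to an additive $\mathcal O(D\delta^{-1}\log^2(2/\varepsilon))$. The lower bound holds on every connected graph, for randomized algorithms with unlimited messages, and already for linear constraints. A regularized primal-dual method attains the upper bound. If the constraints obey an error bound with constant $\sigma$, the complexity for general smooth objectives becomes $\Theta(D\varepsilon^{-2}(\sigma\delta)^{-1/2})$, for small $\varepsilon,\delta$ with $\sigma\varepsilon^2\le\delta\le\sigma\le1/12$. On a single machine, our results show that the known exponents $\varepsilon^{-3}$ and $\varepsilon^{-5/2}$ for linearly constrained nonconvex problems are optimal in this oracle model.**

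## I. Introduction

Consider $n$ agents that communicate over a graph in order to solve

$$\min_{x\in\mathcal X}\ f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1a}$$

$$\text{subject to: } g(x)\preceq 0, \tag{1b}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex and $g=(g_1,\dots,g_m)$ has convex components. Guarantees for this problem usually depend on a Slater margin or on condition numbers of the constraints; see [3], [4] for recent examples.

Badiei and Li [1], [2] removed this dependence by subtracting a strongly convex function of the multipliers from the Lagrangian, a device also used in online learning [5]. In their bounds, the curvature of the regularizer trades the objective error against the constraint violation. We ask whether a trade-off of this kind belongs to the algorithm or to the problem.

For convex objectives there is reason to blame the algorithm, since on one machine the switching method [6] makes both errors $\mathcal O(T^{-1/2})$ without a Slater vector. For nonconvex objectives, however, the best known bounds also exhibit a trade-off. For linear constraints, the quadratic penalty method reaches stationarity $\varepsilon$ and violation $\delta$ in about $\varepsilon^{-2}\delta^{-1}$ steps [7], which is $\varepsilon^{-3}$ when $\delta=\varepsilon$. Under Slater-type assumptions this improves to about $\varepsilon^{-5/2}$ [8], [9].

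The lower bounds known to us are of order $\varepsilon^{-2}$ [10], multiplied by a network parameter [11], [12] or by the condition number of a constraint matrix [13]. They do not decide whether the extra powers of the accuracy are needed.

We show that they are. Our contributions are:

i) a lower bound of order $D(1+\mu^2/\varepsilon^2)/\delta$ on every network of diameter $D$, for private linear constraints in high dimension and all randomized algorithms that use Lagrangian gradients;

ii) a regularized primal-dual method that matches this bound for $\delta\le\max\{\mu,\varepsilon\}$, up to an additive logarithmic term, without any constraint qualification;

iii) matching bounds of order $D\varepsilon^{-2}(\sigma\delta)^{-1/2}$ under an error bound with constant $\sigma$, in the range $\sigma\varepsilon^2\le\delta\le\sigma\le1/12$.

Thus for smooth convex problems both residuals can decay almost like $D/T$. For nonconvex problems, every guarantee that is independent of the Slater margin must obey $\varepsilon^2\delta=\Omega(\mu^2D/T)$.

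The lower bound is the main contribution. It uses three known ideas: hiding coordinates by random rotations, inserting long convex chains between nonconvex links [10], [13], and splitting a chain between two distant nodes [14], [15]. Combined directly, these give $\varepsilon^{-2}$ blocks of $\ell$ constraints each. Skipping a block then causes a violation of order only $\varepsilon/\ell$, so nothing beyond $\varepsilon^{-2}$ results when $\delta=\varepsilon$. Our new ingredient is a concave term that keeps pushing a skipped block until its violation is of order $1/\ell$.

Notation: We write $\|\cdot\|$ for the Euclidean and spectral norms, $[v]_+$ for the positive part of a vector, and $[N]=\{1,\dots,N\}$. The Jacobian of $g$ is $\nabla g(x)\in\mathbb R^{m\times d}$, and $\mathcal N_{\mathcal X}(x)$ is the normal cone. Constants in $\mathcal O,\Omega,\Theta$ are absolute.

## II. Problem Statement

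The agents are the nodes of a connected undirected graph of diameter $D$. For a single machine we put $D=1$. Node $i$ has access to $f_i$ and to the constraints indexed by $I_i\subseteq[m]$. The constraints are *private* if the sets $I_i$ partition $[m]$, and *global* if $I_i=[m]$ for all $i$.

**Assumption 1.** The set $\mathcal X$ is known to all nodes, has diameter at most $1$, and contains a feasible point. On $\mathcal X$, the maps $\nabla f_i$ and $\nabla g$ have norm at most $1$ and are $1$-Lipschitz. Each $g_k$ is convex, and $f+\frac\mu2\|\cdot\|^2$ is convex for a known $\mu\in[0,1]$.

The unit constants only fix the scale. The value $\mu=0$ describes convex objectives, and $\mu=1$ imposes nothing beyond smoothness. Define the stationarity residual

$$\mathrm{Res}(x,\lambda)=\mathrm{dist}\big(0,\ \nabla f(x)+\nabla g(x)^\top\lambda+\mathcal N_{\mathcal X}(x)\big).$$

**Definition 1.** A point $x\in\mathcal X$ is an *$(\varepsilon,\delta)$-KKT point* if there are $\lambda,w\in\mathbb R^m$ with $\mathrm{Res}(x,\lambda)\le\varepsilon$, $\|w\|\le\delta$, and

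$$\lambda\succeq0,\qquad g(x)\preceq w,\qquad\langle\lambda,g(x)-w\rangle=0. \tag{2}$$

In particular, $\|[g(x)]_+\|\le\delta$.

**Definition 2.** The problem is *$\sigma$-regular* if every $x\in\mathcal X$ lies within distance $\|[g(x)]_+\|/\sigma$ of a feasible point of $\mathcal X$.

A Slater vector $\hat x\in\mathcal X$ with $\max_kg_k(\hat x)\le-\sigma$ implies $\sigma$-regularity, as one sees by moving $x$ toward $\hat x$.

An algorithm runs for $T$ rounds and then outputs a point of $\mathcal X$. In each round, every node makes at most $q$ adaptive oracle calls and then sends arbitrary messages to its neighbors. A call by node $i$ at $(x,\lambda)$, with $x\in\mathcal X$, returns

$$f_i(x),\qquad\nabla f_i(x),\qquad(g_k(x))_{k\in I_i},\qquad\sum_{k\in I_i}\lambda_k\nabla g_k(x). \tag{3}$$

These determine the two partial gradients of the Lagrangian used in [1]. Local computation and shared randomness are free.

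Our method uses quadratic regularizers with a movable center $(\bar\lambda,\bar w)$ and curvature $\eta>0$:

$$\psi(\lambda)=\langle\bar w,\lambda\rangle+\frac\eta2\|\lambda-\bar\lambda\|^2,\qquad
\Phi(x)=f(x)+\max_{\lambda\succeq0}\{\langle\lambda,g(x)\rangle-\psi(\lambda)\}. \tag{4}$$

The maximizer, and the gradient of $\psi$ there, are

$$\lambda(x)=\big[\bar\lambda+(g(x)-\bar w)/\eta\big]_+,\qquad w(x)=\bar w+\eta(\lambda(x)-\bar\lambda). \tag{5}$$

The triple $(x,\lambda(x),w(x))$ always satisfies (2). The function $\Phi-f$ is convex, and $\nabla\Phi(x)=\nabla f(x)+\nabla g(x)^\top\lambda(x)$ is Lipschitz with constant

$$L_\Phi=1+1/\eta+\max_{x\in\mathcal X}\|\lambda(x)\|. \tag{6}$$

**Remark 1.** Assign each constraint to one node that has access to it, and fix a breadth-first spanning tree. To evaluate $\nabla\Phi(x)$, the root broadcasts $x$, each node computes its own entries of $\lambda(x)$, and the local gradients are summed along the tree. This takes $\mathcal O(D)$ rounds with $q=1$ and messages of $\mathcal O(d)$ numbers. Multipliers are never transmitted.

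Algorithm 1 uses the routine Descend of Proposition 2 below.

**Algorithm 1** Recentered Regularized Primal-Dual Method

> **Initialize:** $\gamma=\max\{\mu,\varepsilon\}$ and $J=\lceil\log_2(1/\gamma)\rceil$. Find $x^0\in\mathcal X$ with $\|[g(x^0)]_+\|\le\delta/2$. Set $\lambda^0=0$ and $w^0=[g(x^0)]_+$.
>
> **For** $j=0,1,\dots,J$:
>
> 1. If $j<J$, set $\varepsilon_j=2^{-j-1}$ and $\delta_j=\frac{\delta}{20}(J^{-1}+2^{-j/2})$. If $j=J$, set $\varepsilon_j=\varepsilon$ and $\delta_j=\delta/4$.
> 2. Set $\Gamma_j=2^{1-j}$. Form $\Phi$ with center $(\lambda^j,w^j)$ and curvature $\eta_j=\delta_j^2/(2\Gamma_j)$.
> 3. Primal update: $x^{j+1}=\mathrm{Descend}(\Phi,x^j,\Gamma_j,\varepsilon_j)$.
> 4. Dual update: $\lambda^{j+1}=\lambda(x^{j+1})$ and $w^{j+1}=w(x^{j+1})$.
>
> **Output:** $x^{J+1}$.

Moving the center is the idea behind the method of multipliers [16]. When $\mu=1$ there is only one stage, and Algorithm 1 is essentially the penalty method of [7].

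## III. Convergence Analysis

### A. Main Results

The first proposition shows how the curvature controls the violation added by one stage.

**Proposition 1.** *Let $(\bar x,\bar\lambda,\bar w)$ satisfy (2), with $\mathrm{Res}(\bar x,\bar\lambda)\le\Gamma/2$ and $\mu\le\Gamma$. Then $\lambda(\bar x)=\bar\lambda$, and for all $x\in\mathcal X$,*

$$\Phi(x)\ge\Phi(\bar x)-\Gamma+\frac1{2\eta}\|w(x)-\bar w\|^2 .$$

The second is a known type of estimate. It combines proximal descent, as in [7], with the accumulative regularization of [17].

**Proposition 2.** *Let $0<\varepsilon\le\Gamma\le L$. Suppose that, on $\mathcal X$, $\nabla\Phi$ is $L$-Lipschitz, $\Phi+\frac\Gamma2\|\cdot\|^2$ is convex, and $\Phi(\bar x)-\min\Phi\le\Gamma$. There is a deterministic routine $\mathrm{Descend}(\Phi,\bar x,\Gamma,\varepsilon)$ that evaluates $\nabla\Phi$ at $\mathcal O\big((\Gamma/\varepsilon)^2\sqrt{L/\Gamma}\big)$ points of $\mathcal X$ and returns $x\in\mathcal X$ with*

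$$\Phi(x)\le\Phi(\bar x),\qquad\mathrm{dist}(0,\nabla\Phi(x)+\mathcal N_{\mathcal X}(x))\le\varepsilon .$$

Together they give the upper bounds.

**Theorem 3.** *Let Assumption 1 hold and $\varepsilon,\delta\in(0,1]$.*

*(a) If $\delta\le\gamma=\max\{\mu,\varepsilon\}$, Algorithm 1 finds an $(\varepsilon,\delta)$-KKT point in*

$$\mathcal O\Big(\frac D\delta\Big(\frac{\mu^2}{\varepsilon^2}+\log^2\frac2\gamma\Big)\Big)\ \text{rounds.}$$

*(b) If the problem is $\sigma$-regular for a known $\sigma\in(0,1]$, a single stage with center $(0,0)$ and curvature $\eta=\sigma\delta/2$ finds such a point in $\mathcal O\big(D\varepsilon^{-2}(\sigma\delta)^{-1/2}\big)$ rounds, including its initialization.*

Our main theorem is the converse. Say that an output $x$ *fails* if $\|[g(x)]_+\|>\delta$, or if $\mathrm{Res}(x,\lambda)>\varepsilon$ for every $\lambda\in\mathbb R^m$. An output that fails is not an $(\varepsilon,\delta)$-KKT point.

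**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix a connected graph with $n\ge2$, an integer $q\ge1$, accuracies $\varepsilon\in(0,1]$ and $\delta\in(0,c]$, and a randomized $T$-round algorithm that uses the oracle (3).*

*(a) If $\mu\in[0,1]$ and*

$$T\le c\,\frac D\delta\Big(1+\frac{\mu^2}{\varepsilon^2}\Big), \tag{7}$$

*then the output fails with probability at least $9/10$ on some instance of Assumption 1 with private affine constraints and $f_1=\dots=f_n$.*

*(b) If $\mu=1$, $\varepsilon\le c$, $\sigma\varepsilon^2\le\delta\le\sigma\le1/12$, and*

$$T\le c\,\frac{D}{\varepsilon^2\sqrt{\sigma\delta}}, \tag{8}$$

*then the same conclusion holds on a $\sigma$-regular instance.*

*(c) For global constraints, $q=1$, and any $n\ge1$, both statements hold with $D$ replaced by $1$.*

*In these instances, $d$ and $m$ are polynomial in $n,q,1/\varepsilon,1/\delta$.*

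**Corollary 5.** *Consider private constraints and general smooth objectives ($\mu=1$), and let $\varepsilon,\delta\le c$. On every connected graph with $n\ge2$, the optimal number of rounds, uniformly over $d$ and $m$, is*

$$\Theta\Big(\frac D{\varepsilon^2\delta}\Big).$$

*For $\sigma$-regular problems with $\sigma\varepsilon^2\le\delta\le\sigma\le1/12$, it is $\Theta\big(D\varepsilon^{-2}(\sigma\delta)^{-1/2}\big)$. With $D=1$, these are also the optimal numbers of oracle calls on a single machine.*

**Remark 2.** Subtracting a sufficiently small positive number from each $g_k$ makes the instances in (a) strictly feasible, and changes the violation by at most $\delta$. Hence Slater's condition without a quantitative margin does not help.

**Remark 3.** Each instance in (b) is a system of linear equalities over a simple set. For $\sigma=1/12$, its matrix has a bounded condition number, and $\mathcal X$ contains a ball of constant radius around a feasible point. So the exponent $5/2$ at $\delta=\varepsilon$ is optimal even under these strong assumptions.

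**Remark 4.** The oracle (3) does not return the full Jacobian. This restriction can be exchanged for nonsmoothness. In the private instances, two nodes hold systems $h^1(x)=0$ and $h^2(x)=0$. Replace these by the two Lipschitz convex constraints $\|h^i(x)\|\le0$. Their values and subgradients can be computed with two calls to (3), the violation is unchanged, and they are constant along the directions of Lemma 7. The bound (7) therefore also holds with $m=2$ nonsmooth constraints and the usual subgradient oracle.

These results locate the source of the tension. If $\mu\le\varepsilon$, taking $\delta=\varepsilon$ costs only $\mathcal O(D\varepsilon^{-1}\log^2(2/\varepsilon))$ rounds. If $\mu\gg\varepsilon$, the cost $D/\delta$ of finding a nearly feasible point must be paid $\mu^2/\varepsilon^2$ times. For $\mu=1$, varying the curvature $\eta\asymp\delta^2$ traces the whole optimal curve $\varepsilon^2\delta\asymp D/T$.

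### B. Proofs of the Upper Bounds

We use the accelerated gradient method in the following form [18]. If $\phi$ is convex with an $L$-Lipschitz gradient on $\mathcal X$ and has a minimizer $v^*$ there, then $p$ gradient evaluations at points of $\mathcal X$, starting from $v_0$, produce $v\in\mathcal X$ with

$$\phi(v)-\phi(v^*)\le2L\|v_0-v^*\|^2/p^2 . \tag{9}$$

*Proof of Proposition 1.* By (2) and (5), $\lambda(\bar x)=\bar\lambda$ and $\Phi(\bar x)=f(\bar x)$. Strong concavity of the maximand in (4) gives

$$\Phi(x)\ge f(x)+\langle\bar\lambda,g(x)-\bar w\rangle+\frac\eta2\|\lambda(x)-\bar\lambda\|^2 .$$

The function $f+\langle\bar\lambda,g-\bar w\rangle$ has curvature at least $-\mu$. At $\bar x$ it has value $f(\bar x)$ and residual at most $\Gamma/2$. Since $\mathcal X$ has diameter at most $1$, this function is at least $f(\bar x)-\Gamma/2-\mu/2$ on $\mathcal X$. The claim follows from (5). ∎

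*Proof of Proposition 2.* Given a point $x$, put $\phi=\Phi+\Gamma\|\cdot-x\|^2$. This function is $\Gamma$-strongly convex and $L'$-smooth, where $L'=L+2\Gamma$. Let $x^*$ be its minimizer on $\mathcal X$. We first show that $\mathcal O(\sqrt{L/\Gamma})$ evaluations produce $x^+$ such that

$$\|e\|\le\tfrac\Gamma3\|x-x^*\|\quad\text{for some }e\in\nabla\phi(x^+)+\mathcal N_{\mathcal X}(x^+). \tag{10}$$

Set $K=\lceil\log_4(L'/\Gamma)\rceil$, $\phi_0=\phi$ and $v_0=x$. For $k=1,\dots,K$, run the accelerated method on $\phi_{k-1}$ from $v_{k-1}$ long enough to shrink the distance to its minimizer by a factor of $400$. Call the result $v_k$, and let

$$\phi_k=\phi_{k-1}+\tfrac32\,4^{k-1}\Gamma\|\cdot-v_k\|^2 .$$

Each $\phi_k$ is $4^k\Gamma$-strongly convex and $5L'$-smooth. By (9), stage $k$ needs $\mathcal O(1+2^{-k}\sqrt{L'/\Gamma})$ evaluations, so the total is as claimed. Finally, let $x^+=v_{K+1}$ be a projected gradient step on $\phi_K$ from $v_K$ with step size $1/(5L')$.

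Let $\rho_k$ be the distance from $v_k$ to the minimizer of $\phi_k$. Adding a quadratic centered at $v_k$ cannot move the minimizer away from $v_k$, so $\rho_k\le400^{-k}\rho_0$. No stage, including the last step, increases the distance to the current minimizer. Hence $\|v_{k+1}-v_k\|\le2\rho_k$ and $\|x^+-v_k\|\le4\cdot400^{-k}\rho_0$.

The last step yields an element of $\nabla\phi_K(x^+)+\mathcal N_{\mathcal X}(x^+)$ of norm at most

$$10L'\|x^+-v_K\|\le20\cdot100^{-K}\Gamma\rho_0 .$$

The added quadratics contribute at most $3\Gamma\rho_0\sum_{k\ge1}100^{-k}$ to this element. Since $K\ge1$, (10) follows.

Now let $s=\|x^+-x\|$. Strong convexity gives $\|x^+-x^*\|\le\|e\|/\Gamma$, so $s\ge\frac23\|x-x^*\|$ and $\|e\|\le\Gamma s/2$. Therefore

$$\phi(x)\ge\phi(x^+)-\|e\|s+\tfrac\Gamma2s^2\ge\phi(x^+),$$

which means $\Phi(x^+)\le\Phi(x)-\Gamma s^2$. The residual of $\Phi$ at $x^+$ is at most $\|e\|+2\Gamma s\le3\Gamma s$.

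Descend repeats the step $x\mapsto x^+$ from $\bar x$ and stops when $3\Gamma s\le\varepsilon$. Every earlier step decreases $\Phi$ by at least $\varepsilon^2/(9\Gamma)$, so there are at most $9\Gamma^2/\varepsilon^2+1$ steps. ∎

*Proof of Theorem 3.* The function $\frac12\|[g]_+\|^2$ is convex and $2$-smooth on $\mathcal X$, with minimum zero. By (9), $p$ evaluations give a point with violation at most $3/p$. This provides the initial points in both parts.

(a) We have $\Gamma_j\ge\gamma$ for all $j\le J$. By induction, $(x^j,\lambda^j,w^j)$ satisfies (2) and has residual at most $\Gamma_j/2$. Thus Propositions 1 and 2 apply at every stage, and they give

$$\|w^{j+1}-w^j\|\le\sqrt{2\eta_j\Gamma_j}=\delta_j .$$

Since $\sum_j\delta_j\le\delta/2$, the output is an $(\varepsilon,\delta)$-KKT point.

For $j<J$, we have $\|\lambda^{j+1}-\lambda^j\|\le\delta_j/\eta_j\le80\cdot2^{-j/2}/\delta$. Hence $\|\lambda^j\|=\mathcal O(1/\delta)$ for $j\le J$. During stage $j$ we have $\|\lambda(x)\|\le\|\lambda^j\|+1/\eta_j$ on $\mathcal X$. Using (6) and $\Gamma_j\ge\delta\ge\delta_j$,

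$$\frac{L_\Phi}{\Gamma_j}=\mathcal O\Big(\frac1{\delta_j^2}+\frac1{\delta\Gamma_j}\Big)=\mathcal O(\delta_j^{-2}).$$

Each stage $j<J$ therefore costs $\mathcal O(J/\delta)$ evaluations, and the last costs $\mathcal O(\gamma^2\varepsilon^{-2}\delta^{-1})$. Remark 1 converts evaluations into rounds.

(b) Here $\Phi=f+\|[g]_+\|^2/(2\eta)$, $w(x)=[g(x)]_+$ and $L_\Phi\le1+2/\eta$. Start from a point with $\|[g]_+\|^2\le2\eta$. Proposition 2 with $\Gamma=2$ returns $x$ with $\mathrm{Res}(x,\lambda(x))\le\varepsilon$ after $\mathcal O(\varepsilon^{-2}\eta^{-1/2})$ evaluations. Let $x'$ be the feasible point nearest to $x$. Convexity of $g$, the residual bound and regularity give

$$\frac{\|[g(x)]_+\|^2}{\eta}\le\langle\nabla g(x)^\top\lambda(x),x-x'\rangle\le(1+\varepsilon)\|x-x'\|\le\frac{2\|[g(x)]_+\|}{\sigma}.$$

Hence $\|w(x)\|\le2\eta/\sigma=\delta$. ∎

## IV. Proof of the Lower Bound

We build a random instance in convenient units and normalize it at the end. Lemma 7 shows that an acceptable output must have a large value of one hidden coordinate. Lemma 8 shows that finding this coordinate takes many rounds.

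### A. The Instance

Fix integers $N\ge1$, $\ell\ge2$ and $P$, and reals $\tau\in[0,1]$, $\delta_*>0$ and $r$ such that

$$3\le r\le3\sqrt N,\qquad24\ell\delta_*\le r,\qquad2r\ell\tau\le\sqrt N. \tag{11}$$

Put $R=100\sqrt N$. The variable is $x=(z,y,s)$. The vector $z$ consists of slots $z_{t,j}\in\mathbb R^P$ for $t\in[N]$ and $0\le j\le\ell$, while $y\in\mathbb R^{N\ell P}$ and $s\in\mathbb R$. The domain is

$$\mathcal X=\{(z,y,s):\ \|z\|\le R,\ \|y\|\le s\le R\}.$$

Independently draw Haar orthogonal matrices $O_{t,j}$ for $t\in[N]$ and $j\in[\ell]$, and uniform unit vectors $\theta_{t,0}\in\mathbb R^P$. Let $\theta_{t,j}=O_{t,j}\theta_{t,j-1}$. Put $\omega_0=\omega_\ell=\ell^{-1/2}$ and $\omega_j=1$ otherwise. The constraints are

$$h(x)=Az-\tau y=0,\qquad(Az)_{t,j}=\omega_jz_{t,j}-\omega_{j-1}O_{t,j}z_{t,j-1}. \tag{12}$$

Note that $\|A\|\le2$. We call the block $(t,j)$ of equations a *link*. In the private case, choose two nodes at distance $D$. One holds the links with odd $j$, and the other holds those with even $j$.

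The objective depends on $z$ only through

$$a_t=\langle\theta_{t,0},z_{t,0}\rangle,\qquad b_t=\langle\theta_{t,\ell},z_{t,\ell}\rangle .$$

Let $S(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put $\varphi(v)=S(v-1)$ and $\chi(v)=S((v+3)/7)$. Let $H(v)=v^2/2$ for $0\le v\le r$, and $H(v)=rv-r^2/2$ for $v>r$. With $b_0=2$, define

$$\begin{aligned}F(a,b)={}&-\sum_{t=1}^N\varphi(b_{t-1})\big[1-(1-\varphi(b_t))(1-\chi(a_t))\big]-H\big(\|[a-2]_+\|\big)\\&+\tfrac12\|[-1-a]_+\|^2+\sum_{t=1}^N\mathrm{dist}(b_t,[-1,2])^2 .\end{aligned} \tag{13}$$

Every node has the objective $f(x)=F(a,b)+Rs$. The term $-H$ is the concave term described in the introduction.

Let $p$ be the projection of $[a-2]_+$ onto the ball of radius $r$. Let $u_t$ be $b_t$ minus its projection onto $[-1,2]$. Then

$$\frac{\partial F}{\partial a_t}=-\alpha_t-[-1-a_t]_+-p_t,\qquad\frac{\partial F}{\partial b_t}=-\beta_t+2u_t . \tag{14}$$

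Here $\alpha_t=\varphi(b_{t-1})(1-\varphi(b_t))\chi'(a_t)\ge0$, and $\beta_t$ is a nonnegative multiple of $\varphi'(b_t)\ge 0$. Both vanish if $b_t\ge2$, and $\alpha_t$ also vanishes if $a_t\ge4$.

In the first sum of (13), each variable occurs in at most two terms, and all factors are bounded with bounded Lipschitz derivatives. Hence $\nabla f$ is $\mathcal O(1)$-Lipschitz. Since $\|\nabla F(0)\|\le1$, we also have $\|\nabla f\|=\mathcal O(R)$ on $\mathcal X$.

For $\zeta\in(\mathbb R^P)^N$, let $E\zeta$ be the unique element of $\ker A$ whose slots $(t,\ell)$ equal $\zeta_t$. For $v\in\mathbb R^N$, write $E[v]=E\big((v_t\theta_{t,\ell})_t\big)$.

**Lemma 6.** *The map $E$ is $\nu$ times an isometry, where $2\le\nu^2\le3$, and $a=b$ at every point of $\ker A$. If $\zeta=(z_{t,\ell})_t$, then*

$$\|a-b\|\le\|z-E\zeta\|\le2\ell\|Az\| .$$

*Proof.* After rotating the slots, we may assume that all $O_{t,j}=I$. Slot $(t,j)$ of $E\zeta$ is then $(\omega_\ell/\omega_j)\zeta_t$. This gives $\nu^2=2+(\ell-1)/\ell$, and $a=b$ on the kernel.

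Telescoping gives $\|\omega_jz_{t,j}-\omega_\ell z_{t,\ell}\|\le\sqrt\ell\,\|(Az)_t\|$. So slot $0$ of block $t$ contributes at most $\ell^2\|(Az)_t\|^2$ to $\|z-E\zeta\|^2$, and the other slots together contribute at most the same. Finally, $a-b$ is the vector of $a$-coordinates of $z-E\zeta$. ∎

### B. There Is No Early Stationary Point

**Lemma 7.** *Let $x\in\mathcal X$ satisfy $\|h(x)\|\le\delta_*$ and $b_N\le1$. Then there is a direction $\Delta\ne0$ such that $h(\Delta)=0$, $x+\xi\Delta\in\mathcal X$ for all small $\xi>0$, and*

$$\langle\nabla f(x),\Delta\rangle\le-\|\Delta\|/80 .$$

*Proof.* Put $\zeta=(z_{t,\ell})_t$ and $\rho=2\ell\|Az\|$. Call $v\in\mathbb R^N$ a *target* if for each $t$ one of the following holds:

- $b_t<2$, $v_t\ge b_t$ and $v_t\ge\min\{a_t,4\}$;
- $2\le v_t\le b_t$.

In the direction from $(a,b)$ to $(v,v)$, every term of (14) other than $p$ then has a nonpositive contribution. Thus for every target,

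$$\langle\nabla F(a,b),(v-a,v-b)\rangle\le r\|v-a\| . \tag{15}$$

*Case 1: $\tau s>3\delta_*$.* Here $\|Az\|\le\tau s+\delta_*$, so $\rho\le3\ell\tau s$.

We use two targets. If $b_t<2$, let $v'_t=\max\{a_t,b_t\}$ and $v''_t=4$. Otherwise, let $v'_t=b_t$ and $v''_t=2$. Put $z'=E\zeta+E[v'-b]$ and $z''=E[v'']$. Both points lie in $\ker A$, with coordinates $(v',v')$ and $(v'',v'')$ respectively. By Lemma 6,

$$\|v'-a\|\le\rho,\qquad\|z'-z\|\le3\rho,\qquad\|z''\|\le R/2 .$$

Let $z^\sharp=(1-\kappa)z'+\kappa z''$ with $\kappa=\min\{1,6\rho/R\}$. Then $\|z^\sharp\|\le R$ and $\kappa\|z''-z\|\le9\rho$. With (15), this gives

$$\|z^\sharp-z\|\le12\rho,\qquad\langle\nabla_zf(x),z^\sharp-z\rangle\le10r\rho .$$

Set $x^\sharp=(z^\sharp,-h(x)/\tau,\|h(x)\|/\tau)$. Its last coordinate is at most $s/3$, so $x^\sharp\in\mathcal X$. Also $h(x^\sharp)=h(x)$. Take $\Delta=x^\sharp-x$. Since $r\ell\tau\le R/200$ by (11),

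$$\langle\nabla f(x),\Delta\rangle\le30r\ell\tau s-\tfrac23Rs\le-\tfrac12Rs,\qquad\|\Delta\|\le36\ell\tau s+\tfrac73s\le\tfrac12Rs .$$

This settles Case 1.

In the remaining cases $\tau s\le3\delta_*$, so $\|Az\|\le4\delta_*$ and $\rho\le r/3$. The directions below change only $z$.

*Case 2: $\tau s\le3\delta_*$ and $\|u\|>2r/3$.* Take $\Delta=-E[u]$. Since $b_tu_t\ge u_t^2$,

$$\langle z,\Delta\rangle\le-\nu^2\|u\|^2+\nu\rho\|u\|<0,$$

so $\Delta$ points into the ball.

By (14), a block with $u_t<0$ contributes at most $-2u_t^2$ to $\langle\nabla f(x),\Delta\rangle$. In a block with $u_t>0$, we have $\alpha_t=\beta_t=0$ and $p_t+[-1-a_t]_+\le u_t+|a_t-b_t|$. Therefore

$$\langle\nabla f(x),\Delta\rangle\le-\|u\|^2+\rho\|u\|\le-\|u\|\le-\|\Delta\|/2 .$$

*Case 3: $\tau s\le3\delta_*$ and $\|u\|\le2r/3$.* Now $\|[a-2]_+\|\le\|u\|+\rho\le r$, so $p=[a-2]_+$.

Since $\varphi(b_0)=1$ and $\varphi(b_N)=0$, there is a first $t$ with $\varphi(b_t)\le1/2$. For this $t$ we have $b_t\le3/2$, and hence $\partial F/\partial b_t\le0$. If $a_t\in[-2,3]$, then $\chi'(a_t)\ge1/10$ and $\alpha_t\ge1/40$. Otherwise $p_t+[-1-a_t]_+\ge1$. With $e_t$ the $t$-th basis vector, it follows that

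$$\langle\nabla_z f(x),E[e_t]\rangle\le-1/40 .$$

If $\|z\|<R$, take $\Delta=E[e_t]$.

If $\|z\|=R$, let $z^\perp=E\zeta-E[b]$. This vector lies in $\ker A$, has zero $a$- and $b$-coordinates, and is orthogonal to every $E[v]$. From $\|b\|\le2\sqrt N+\|u\|\le4\sqrt N$ and $\rho\le\sqrt N$, we get $\|z^\perp\|\ge92\sqrt N$. Take

$$\Delta=E[e_t]-z^\perp/\|z^\perp\| .$$

Then $\|\Delta\|\le2$ and $\langle z,\Delta\rangle\le\nu^2b_t-\|z^\perp\|+2\rho<0$. The derivative of $f$ along $\Delta$ is still at most $-1/40$. ∎

### C. Information Crosses One Link at a Time

In this subsection, $D$ is replaced by $1$ in the setting of Theorem 4(c).

**Lemma 8.** *Let $T=N(\ell-1)D$, $Q=2nqT+1$ and $P>Q$. The output of any $T$-round algorithm satisfies $|b_N|<1$ with probability at least*

$$1-N(\ell+2)R\sqrt{Q/(P-Q)} .$$

*Proof.* Fix the algorithm's random seed, and divide the rounds into $N$ epochs of length $(\ell-1)D$.

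*A modified run.* Let $F_t$ be obtained from $F$ by setting $b_t,a_{t+1},b_{t+1},\dots,a_N,b_N$ to zero. By (13), $F$ and $F_t$ agree near every point at which these coordinates lie in $(-1,1)$. We analyze the run in which the oracle uses $F_t$ in place of $F$ during epoch $t$.

Fix $t$, and put $T_j=(t-1)(\ell-1)D+(j-1)D$ for $j\in[\ell]$. Epoch $t$ consists of rounds $T_1+1,\dots,T_\ell$.

An oracle call accesses link $(t,j)$ through at most one product $O_{t,j}v$ and one product $O_{t,j}^\top v'$. Up to the end of epoch $t$, the modified run depends on $O_{t,j}$ only through these products. Define the following subspaces of $\mathbb R^P$, each of dimension at most $Q$:

- $V_0$ is spanned by the slots $(t,0)$ of all points queried up to round $T_1$.
- For $j\in[\ell]$, $V_j$ is spanned by the vectors $v$ and $O_{t,j}^\top v'$ from all accesses to link $(t,j)$ up to round $T_j$.
- $V_{\ell+1}$ is spanned by the slots $(t,\ell)$ of all points queried up to round $T_\ell$, together with that of the output if $t=N$.

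Write $\Pi_V$ for the orthogonal projection onto $V$, and put $\pi=\sqrt{Q/(P-Q)}$. The modified run before epoch $t$ is independent of $\theta_{t,0}$. Hence

$$\mathbb E\|\Pi_{V_0}\theta_{t,0}\|\le\pi,\qquad\mathbb E\|\Pi_{V_1}\theta_{t,0}\|\le\pi .$$

*Crossing link $j$.* Condition on all vectors $\theta_{t',0}$, on all matrices other than $O_{t,j}$, and on the products with $O_{t,j}$ obtained up to round $T_j$. This determines $\theta_{t,j-1}$, the subspace $V_j$, and the action of $O_{t,j}$ on $V_j$.

It also determines $V_{j+1}$. For $j=\ell$ this is immediate. For $j<\ell$ and private constraints, the holders of links $j$ and $j+1$ are at distance $D$. A product obtained after round $T_j$ therefore cannot affect an access to link $j+1$ until after round $T_j+D=T_{j+1}$. For global constraints and $q=1$, the same is true because a query depends only on answers from earlier rounds.

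By invariance of Haar measure, applied successively to the adaptive accesses, $O_{t,j}$ is conditionally a uniform isometry from $V_j^\perp$ onto $(O_{t,j}V_j)^\perp$. Thus $\theta_{t,j}$ is the sum of $O_{t,j}\Pi_{V_j}\theta_{t,j-1}$ and a vector of norm at most $1$ whose direction is uniform in a subspace of dimension at least $P-Q$. It follows that

$$\mathbb E\|\Pi_{V_{j+1}}\theta_{t,j}\|\le\mathbb E\|\Pi_{V_j}\theta_{t,j-1}\|+\pi .$$

By induction, $\mathbb E\|\Pi_{V_{\ell+1}}\theta_{t,\ell}\|\le(\ell+1)\pi$.

*Returning to the true run.* By Markov's inequality, with the stated probability, both $\|\Pi_{V_0}\theta_{t,0}\|$ and $\|\Pi_{V_{\ell+1}}\theta_{t,\ell}\|$ are below $1/R$ for every $t$. Queried points have $\|z\|\le R$. So on this event, every query in epoch $t$ has $b_t,a_{t+1},\dots,b_N\in(-1,1)$, and the output has $|b_N|<1$. By induction over the calls, the modified run then coincides with the true run. ∎

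### D. Proof of Theorem 4

*Normalization.* The set $\mathcal X$ has diameter at most $3R$. Substitute $x=3R\hat x$, and define

$$\hat f_i(\hat x)=\frac{\mu f(x)}{CR^2},\qquad\hat g(\hat x)=\frac{(h(x),-h(x))}{12R}.$$

For a large absolute constant $C$, the gradient $\nabla\hat f_i$ is $\mu$-Lipschitz and has norm at most $1$. Also $\|\nabla\hat g\|\le\sqrt{10}/4$, and the origin is feasible. So Assumption 1 holds.

The violation equals $\|h(x)\|/(12R)$, so we set $\delta_*=12R\delta$. Suppose a point has violation at most $\delta$ and $b_N\le1$. The direction of Lemma 7 is orthogonal to all constraint gradients and has a nonpositive inner product with every normal vector. Hence, for every $\lambda$,

$$\mathrm{Res}(\hat x,\lambda)\ge\frac{3\mu}{80CR}.$$

For a small absolute constant $c_1$ and $\varepsilon\le c_1\mu$, the choice $N=\lfloor(c_1\mu/\varepsilon)^2\rfloor$ makes this larger than $\varepsilon$.

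Take $P$ polynomially large, so that the probability in Lemma 8 is at least $9/10$. Whenever (11) holds, an algorithm with $T\le N(\ell-1)D$ then fails with probability at least $9/10$ on the random instance, and hence on some fixed instance. It remains to choose $\ell$ and $\tau$. We always take $r=\max\{3,24\ell\delta_*\}$. Below, $c_2$ is a small absolute constant chosen after $c_1$, and $c$ is small enough that $\ell\ge2$.

*Part (a), when $\varepsilon\le c_1\mu$.* Take $\tau=0$ and $\ell=\lfloor c_2/\delta\rfloor$. Since $\delta_*=1200\sqrt N\delta$, (11) holds. The number of rounds $N(\ell-1)D$ is of the order in (7).

*Part (a), when $\varepsilon>c_1\mu$.* It suffices to prove a bound of order $D/\delta$, a type of bound known for convex problems [15], [19]. Take $N=1$, $\tau=0$ and $f=0$, and give one of the two nodes (every node, in the global case) the additional equation $z_{1,0}=50\,\theta_{1,0}$. The problem is feasible because $50\sqrt3\le R$, and the same normalization applies.

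The new equation involves only $\theta_{1,0}$, on which $F_1$ was already allowed to depend. So the proof of Lemma 8 is unchanged. A point with $b_1\le1$ and violation at most $\delta$ has $a_1\ge50-\delta_*$, so Lemma 6 gives $(2\ell+1)\delta_*\ge49$. This is impossible for $\ell=\lfloor c_2/\delta\rfloor$.

*Part (b).* Take $\tau=12\sigma$ and $\ell=\lfloor c_2/\sqrt{\sigma\delta}\rfloor$. The hypotheses give

$$\ell\delta\le c_2,\qquad\ell^2\sigma\delta\le c_2^2,\qquad\ell\sigma\le c_2/\varepsilon\le2c_2\sqrt N/c_1 .$$

These imply (11), and $N(\ell-1)D$ is of the order in (8).

To check regularity, let $x\in\mathcal X$ with $v=h(x)\ne0$. The point $x_1=(0,Rv/\|v\|,R)$ lies in $\mathcal X$ and has $h(x_1)=-\tau Rv/\|v\|$. Moving a fraction $\|v\|/(\|v\|+\tau R)$ of the way from $x$ to $x_1$ reaches a feasible point, at distance at most $3\|v\|/\tau$. After normalization, this is $\sigma$-regularity.

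*Part (c).* Use the same instances, with every link accessible to every node. Lemma 8 covers this setting with $D$ replaced by $1$. ∎

## V. Conclusion

For smooth problems with private convex constraints and Lagrangian gradient access, the tension between stationarity and constraint violation is governed by the nonconvexity of the objective. For convex objectives, recentering the dual regularizer lets both residuals decay at the rate $D/T$ up to logarithms. For general smooth objectives, the best dimension-free guarantee is $\varepsilon^2\delta\asymp D/T$ on every connected graph, and dual regularization attains it. An error bound improves the dependence on $\delta$ to $\delta^{-1/2}$, and no further in the range $\sigma\varepsilon^2\le\delta\le\sigma\le1/12$.

We have not determined the additive logarithmic term, the range $\delta>\max\{\mu,\varepsilon\}$, or the range $\delta<\sigma\varepsilon^2$ for regular problems. For global constraints, our bounds match only on graphs of bounded diameter.
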